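# MATCHING THE LASSO'S PENALTY ORACLE ON ALL DESIGNS: A GAUSSIAN $m$-OUT-OF-$n$ BOOTSTRAP AND THE MINIMAX LIMIT $m\asymp n/(\log p)^2$

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall, Lee and Park (2009) used the $m$-out-of-$n$ bootstrap to choose a separate lasso penalty for each of $p$ variables, with $p$ fixed. We determine how far such tuning can go when $p$ is unrestricted. The benchmark is the smallest prediction risk that any penalty vector gives at sample size $m$, modelled by normal errors whose variance is inflated by $n/m$. Suppose the errors in the data are sub-Gaussian and $m=o\{n/(\log p)^2\}$. Then, for every fixed design and every mean, a bootstrap with normal resampling errors estimates the risk, up to an additive constant, uniformly over all penalty vectors. Its minimizer attains the benchmark with leading constant one. No sparsity or eigenvalue condition is needed, and the pilot estimator may interpolate the data. Conversely, suppose the errors are normal, $n\ge(\log p)^3$, and $m$ is of larger order than $n/(\log p)^2$. Then there are designs on which no penalty selector, and no estimator of any kind, stays within a bounded factor of the benchmark. Standard Gaussian designs with $p\ge n^2$ are examples. For subset selection the corresponding limit is $n/\log p$.

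*Key words and phrases:* Degrees of freedom, high-dimensional regression, $m$-out-of-$n$ bootstrap, minimax lower bound, oracle inequality, tuning parameter, weighted lasso.

## 1. Introduction

The lasso of Tibshirani (1996) becomes much more flexible when each coefficient has its own penalty. Hall, Lee and Park (2009) proposed choosing all $p$ penalties by minimizing a bootstrap estimate of risk, computed from resamples of size $m$ much smaller than the sample size $n$. The bootstrap then aims at the penalties that an oracle would use for $m$ observations. For fixed $p$ they showed that the rescaled penalties give the oracle property. They left open what happens for large $p$, where they expected restrictions involving the conditioning of the design, and they noted the difficulty of saying which $m$ is best.

For $p>n$ the proposal looks unpromising. There are more tuning parameters than observations, and the least-squares pilot typically reproduces the data, so that the bootstrap treats all the noise as signal. Nor is it clear that any method can imitate an oracle who is allowed to choose $p$ numbers.

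We show that, for prediction loss, both questions are governed by the single quantity
$$\omega=m(\log p)^2/n .$$
We represent sample size $m$ by keeping the design and using normal errors of inflated variance. If $\omega\to0$ and the errors in the data are sub-Gaussian, then the bootstrap criterion is accurate simultaneously for all penalty vectors, and its minimizer is asymptotically as good as the oracle's choice. This holds for every design and every mean. If $\omega\to\infty$, the errors are normal and $n\ge(\log p)^3$, then on some designs every method is worse than the oracle by an unbounded factor. Thus, in the worst case over designs and up to constants, the bootstrap can compete with the oracle whenever any method can.

The square on the logarithm is unexpected. An oracle who only selects a subset of variables is worth a factor $\log p$ in sample size; see Donoho and Johnstone (1994), Foster and George (1994) and Rigollet and Tsybakov (2011). Our lower bound shows that an oracle who selects lasso penalties is worth more, even when the design has independent standard normal entries.

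Small resamples were used for subset selection with fixed $p$ by Shao (1996). Zou (2006) obtained separate penalties from a pilot estimator, and Chatterjee and Lahiri (2011) used the bootstrap to choose one penalty, also with $p$ fixed. In high dimensions, Chetverikov, Liao and Chernozhukov (2021) and Chetverikov and Sørensen (2021) studied the choice of a single penalty under sparsity and conditions on the design. Bellec and Zhang (2021) treated selection among finitely many lassos, and Feng and Simon (2020) treated validation with several penalties. Their remainder terms grow with the number of candidates or of tuning parameters, and are uninformative for $p>n$ free penalties. Bertrand et al. (2020) gave algorithms for tuning $p$ penalties. Estimating risk by adding normal noise goes back at least to Breiman (1992); see also Oliveira, Lei and Tibshirani (2024).

Our upper bounds use the degrees-of-freedom formula of Zou, Hastie and Tibshirani (2007) and Tibshirani and Taylor (2012). Chetverikov, Liao and Chernozhukov (2021) used that formula to bound the number of active variables in terms of prediction error. We need a design-free bound of this type, which we turn into a differential inequality along the segment joining the true mean to the data. The lower bound selects columns that happen to be correlated with a given vector, as in the sparse regression codes of Venkataramanan, Sarkar and Tatikonda (2014).

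## 2. Model, Oracle and Bootstrap

### 2.1. Model and estimator

We observe $Y=\mu+\epsilon$ in $\mathbb R^n$. The design $X$ is a fixed $n\times p$ matrix with columns $X_1,\dots,X_p$, where $p\ge3$. Nothing is assumed of $X$ or $\mu$; in particular, $\mu$ need not equal $X\beta$ for any $\beta$. The errors are called sub-Gaussian if
$$E\exp(u^{\rm T}\epsilon)\le\exp(\sigma^2\|u\|^2/2)\quad\text{for all }u\in\mathbb R^n. \tag{2.1}$$

For $\lambda\in\Lambda=[0,\infty]^p$ and $y\in\mathbb R^n$, let $f_\lambda(y)=X\hat\beta$, where $\hat\beta$ minimizes
$$\|y-X\beta\|^2+2\sum_{j=1}^p\lambda_j|\beta_j| \tag{2.2}$$
and $\infty\cdot0=0$. The fit $f_\lambda(y)$ is unique even if $\hat\beta$ is not.

Throughout, $L=\log p$, and $Z$ is a standard normal $n$-vector independent of the data. For $S\subseteq\{1,\dots,p\}$, write $P_S$ for the orthogonal projection onto the span of $\{X_j:j\in S\}$, and $P_S^+$ for the projection onto the span of these columns and $\mu$. The letters $c$ and $C$ denote positive absolute constants, whose values may change.

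### 2.2. The oracle for sample size $m$

For $0<m\le n$, not necessarily an integer, define
$$\tau^2=\sigma^2n/m,\qquad R_m(\lambda)=E\|f_\lambda(\mu+\tau Z)-\mu\|^2,\qquad r_m=\min_{\lambda\in\Lambda}R_m(\lambda). \tag{2.3}$$
To interpret this, take $\mu=X\beta^0$. Consider $m$ observations with $\mathrm N(0,\sigma^2)$ errors, from a design whose Gram matrix is $(m/n)X^{\rm T}X$. The lasso computed from them, with penalties $(m/n)\lambda$, has prediction risk exactly $R_m(\lambda)$ at the original design points. The quantity $\tau^2$ is the risk of estimating one parameter at that sample size.

Least squares on a subset is the case $\lambda\in\{0,\infty\}^p$, and so
$$r_m\le\min_S\{\|(I-P_S)\mu\|^2+\tau^2|S|\}. \tag{2.4}$$
In Section 4.1 we prove that
$$r_m\ge\tfrac14\min(\|\mu\|^2,\tau^2), \tag{2.5}$$
and that, for $m'\le m$,
$$R_m(\lambda)\le R_{m'}\{(m/m')^{1/2}\lambda\}\le(m/m')\,R_m(\lambda). \tag{2.6}$$
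In particular, the benchmark $r_m$ becomes more demanding as $m$ increases.

### 2.3. Bootstrap algorithm

Put $Y^*=Y+\tau Z$, and define
$$\widehat R(\lambda)=E\{\|f_\lambda(Y^*)-Y\|^2\mid Y\},\qquad\tilde\lambda\in\mathop{\rm argmin}_{\lambda\in\Lambda}\widehat R(\lambda). \tag{2.7}$$
Replacing $Y$ here by its least-squares fit changes $\widehat R$ only by a constant. Hence (2.7) is the rule of Hall, Lee and Park (2009) with three changes. The loss is prediction loss, the resampling errors are normal, and the resample has the design moments of the whole sample rather than those of the first $m$ rows. The criterion contains no term for model complexity.

We consider two estimators based on $\tilde\lambda$. For the first, draw one resample $Y^*$ and let $S^*$ be the support of a lasso solution for $(Y^*,\tilde\lambda)$ whose active columns are linearly independent. Put
$$\hat\mu=P_{S^*}Y. \tag{2.8}$$
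This is the lasso for the original data, with penalty zero on $S^*$ and infinite elsewhere.

The second estimator is $f_{t\tilde\lambda}(Y)$, where $0<t\le1$. In our normalization the rescaling of Hall, Lee and Park is $t=(m/n)^{1/2}$.

## 3. Theoretical Properties

### 3.1. Accuracy of the bootstrap on every design

The errors in the data enter only through the number
$$\Delta=\frac{(8L)^{1/2}}{\tau}\,\max_S\frac{\|P_S^+\epsilon\|}{(|S|+1)^{1/2}}. \tag{3.1}$$
Put $\delta=8\,\omega^{1/2}=8L(m/n)^{1/2}$.

**Theorem 1.** *Let $X$ and $\mu$ be arbitrary.*

(a) *For every realization of $\epsilon$ with $\Delta\le1/10$,*
$$\big|\widehat R(\lambda)-\|\epsilon\|^2-R_m(\lambda)\big|\le5\Delta\{R_m(\lambda)+\tau^2\}\quad\text{for all }\lambda\in\Lambda, \tag{3.2}$$
*and $R_m(\tilde\lambda)\le r_m+15\Delta(r_m+\tau^2)$.*

(b) *If* (2.1) *holds, then $P(\Delta>x\delta)\le6p^{-2x^2}$ for all $x\ge1$.*

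If (2.1) holds, $\omega\to0$ and $\|\mu\|\ge\tau$, then by (2.5), $R_m(\tilde\lambda)/r_m\to1$ in probability, uniformly in $X$ and $\mu$. Since (3.2) holds for all $\lambda$ at once, it also applies to penalties found by an incomplete search, such as coordinate descent.

**Theorem 2.** *Let $X$ and $\mu$ be arbitrary.*

(a) *If* (2.1) *holds and $\delta\le1/10$, then*
$$\max\big\{ER_m(\tilde\lambda),\ E\|\hat\mu-\mu\|^2\big\}\le r_m+31\,\delta\,(r_m+\tau^2).$$

(b) *For every realization of $\epsilon$, every $\lambda\in\Lambda$ and every $t\in(0,1]$,*
$$\|f_{t\lambda}(Y)-\mu\|^2+\tau^2\le e^{2\Delta/t}\{1+(8tL)^{1/2}\}^2\{R_m(\lambda)+\tau^2\}.$$
*In particular, if* (2.1) *holds, $mL^4/n\to0$ and $t=(m/n)^{1/4}$, then*
$$\|f_{t\tilde\lambda}(Y)-\mu\|^2\le r_m+o_p(1)(r_m+\tau^2).$$

Take $\delta=1/10$ in part (a). By (2.6), $\hat\mu$ has risk at most $CL^2(r_n+\sigma^2)$, where $r_n$ is the oracle's risk at the full sample size.

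If $\mu$ is a combination of $s$ columns, then by (2.4) the risk is at most $C\sigma^2(s+1)L^2$. No choice of a single penalty gives such a bound on all designs (Dalalyan, Hebiri and Lederer (2017)). For this narrower purpose exhaustive methods do better, with $L$ in place of $L^2$.

### 3.2. Why the logarithm is squared

This subsection is heuristic. A fit that uses $k$ variables, chosen after seeing the data, can absorb about $\sigma^2kL$ of the squared noise. That is the usual logarithm. The criterion $\widehat R$ resists overfitting only if each active variable adds more than $\sigma^2L$ to the bootstrap variance.

An unpenalized variable adds $\tau^2$. A penalized variable can add much less, because a standard normal variable that exceeds a high threshold $\ell$ does so by only about $1/\ell$. Such a variable adds about $\tau^2/\ell^2$, and among $p$ variables, thresholds with $\ell^2$ of order $L$ are still exceeded. The requirement is therefore $\tau^2/L\gg\sigma^2L$, that is, $\omega\to0$.

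This might appear to be a defect of the bootstrap. However, the oracle can exploit the same cheap variables. It can admit a large pool of columns, each slightly correlated with $\mu$, and give them a high threshold. The many small coefficients that result add up to an approximation of $\mu$, and their variance is low. The next theorem makes this precise.

### 3.3. A limit for all methods

In this subsection $\epsilon$ is $\mathrm N(0,\sigma^2I)$. A *procedure* is either an estimator $\check\mu(Y)$, with risk $E\|\check\mu-\mu\|^2$, or a penalty selector $\check\lambda(Y)$, with risk $ER_m(\check\lambda)$. It may be randomized, and may depend on $X$, $m$ and $\sigma$. Define
$$\rho(X,m)=\inf_{\text{procedures}}\ \sup_{\mu\in\mathbb R^n}\frac{\text{risk at }\mu}{r_m+\tau^2}.$$

**Theorem 3.** *Suppose that $L^3\le n\le p^{1/2}$, $m\le n$ and $\omega\ge1$. If $X$ has independent standard normal entries then, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
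$$\rho(X,m)\ge c\,\alpha\,\omega^{1/3}.$$

Here $X$ has rank $n$ almost surely, so the linear model is correct for every $\mu$.

**Corollary.** *Assume normal errors, $n\ge L^3$ and $m\le n$. Let $\rho^*$ be the supremum of $\rho(X,m)$ over all $n\times p$ designs. Then*
$$\rho^*\le1+C\omega^{1/2}\quad\text{if }\omega\le1,\qquad\quad c\,\omega^{1/3}\le\rho^*\le C\omega\quad\text{if }\omega\ge1 .$$
*Hence $\rho^*$ is bounded if and only if $m=O\{n/(\log p)^2\}$. The upper bounds are attained, both by an estimator and by a selector, using the bootstrap with resample size $\min\{m,\,n/(80L)^2\}$.*

For comparison, restrict the oracle to $\lambda\in\{0,\infty\}^p$, so that its risk is the right-hand side of (2.4). The estimator of Rigollet and Tsybakov (2011) has risk at most $\min_S\{\|(I-P_S)\mu\|^2+C\sigma^2L(|S|+1)\}$. It therefore competes with the restricted oracle as soon as $m\le cn/L$. The second logarithm is due to the finite, positive penalties.

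### 3.4. Conditioning, tail weight and limitations

Conditioning plays no part for prediction loss, but it enters our bound for the coefficient loss used by Hall, Lee and Park. Suppose that $\mu=X\beta^0$ and that $X^{\rm T}X$ is nonsingular, with largest eigenvalue $a^2$ and condition number $\kappa$. Put $W=a(X^{\rm T}X)^{-1}X^{\rm T}$, so that $\|W(X\hat\beta-\mu)\|=a\|\hat\beta-\beta^0\|$. Replace $\|\cdot\|$ by $\|W\cdot\|$ in (2.3), (2.7) and (3.2). Then Theorem 1(a) remains true, with $\Delta$ replaced by a variable that is $O_p(\kappa\delta)$ under (2.1). See Step 3 of Section 4.2.

The tails of $\epsilon$ matter only through (3.1). For example, if the errors are merely uncorrelated, with mean zero and variance $\sigma^2$, then $E\Delta^2\le8(p+1)Lm/n$. Theorem 1(a) is deterministic and holds for every $\tau$, so $\tau$ may be computed from an estimate of $\sigma$.

The resampling distribution, on the other hand, cannot be arbitrary. Let $X=I$ and $\mu=0$, let the components of $Z$ be random signs, and suppose that $\max_i|Y_i|\le2\tau$. The choices $\lambda_j\equiv\tau$ and $\lambda_j\equiv\infty$ both have zero risk. Their bootstrap criteria are $\|\epsilon\|^2/2$ and $\|\epsilon\|^2$, respectively, so (3.2) has no general analogue for such resampling.

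We have not optimized constants, and we do not determine the growth of $\rho^*$ between $\omega^{1/3}$ and $\omega$. We make no claim that (2.7) can be solved quickly. Finally, (2.6) shows that the rescaling $t=(m/n)^{1/2}$ gives risk at most $R_m(\tilde\lambda)$ on an independent normal sample of size $n$. When the same data are used twice, our guarantees require either (2.8) or the larger $t$ of Theorem 2(b).

## 4. Technical Arguments

### 4.1. Preliminary results

We first recall the geometry of the lasso; compare Tibshirani and Taylor (2012). Let
$$K=\{v:|X_j^{\rm T}v|\le\lambda_j\text{ for all }j\},$$
let $\Pi_K$ be the projection onto $K$, and let $h$ be the support function of $K$. The Kuhn–Tucker conditions for (2.2) say that $y-X\hat\beta\in K$, and that $X_j^{\rm T}(y-X\hat\beta)=\lambda_j\,{\rm sgn}(\hat\beta_j)$ whenever $\hat\beta_j\ne0$. Hence
$$f_\lambda(y)=y-\Pi_K(y),\qquad y-f_\lambda(y)\in\partial h\{f_\lambda(y)\}. \tag{4.1}$$
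Both $f_\lambda$ and $\Pi_K$ are 1-Lipschitz and vanish at zero. Multiplying $\lambda$ by $t>0$ multiplies $h$ by $t$.

By Carathéodory's theorem for cones, there is a solution whose active columns $X_S$ are linearly independent. If $s_j$ are its signs, then
$$f_\lambda(y)=P_Sy-X_S(X_S^{\rm T}X_S)^{-1}(s_j\lambda_j)_{j\in S}.$$
For given $S$ and $s$, the points $y$ at which this formula satisfies the Kuhn–Tucker conditions with those signs, zero coefficients being allowed, form a closed polyhedron. Outside a finite union of hyperplanes, $y$ is interior to each such polyhedron that contains it. For those $y$, writing $S=S(y)$,
$$f_\lambda(y)\in{\rm range}(P_S),\qquad\nabla f_\lambda(y)=P_S,\qquad{\rm tr}\,P_S=|S|. \tag{4.2}$$

For fixed $y$, the same description shows that $\lambda\mapsto f_\lambda(y)$ has a closed graph on $[0,\infty)^p$. This map is bounded, and is unchanged if each $\lambda_j$ is truncated at $\|X_j\|\|y\|$. It is therefore continuous on the compact set $\Lambda$. By dominated convergence the minima in (2.3) and (2.7) are attained, and we take $\tilde\lambda$ to be a measurable minimizer.

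**Lemma 1.** *Let $\xi$ satisfy* (2.1) *with $\sigma=1$, and put $M(\xi)=\max_S(\|P_S^+\xi\|^2-4L|S|)$. Then $Ee^{M(\xi)/4}\le6$ and $EM(\xi)\le8$.*

*Proof.* Let $P$ be a projection of rank $k$, and let $g$ be standard normal and independent of $\xi$. Then
$$Ee^{\|P\xi\|^2/4}=Ee^{g^{\rm T}P\xi/\sqrt2}\le Ee^{\|Pg\|^2/4}=2^{k/2}.$$
Therefore $Ee^{M/4}\le\sum_S2^{(|S|+1)/2}p^{-|S|}\le\sqrt2\,e^{\sqrt2}<6$. Jensen's inequality gives $EM\le4\log6<8$. ∎

The next lemma shows that a lasso with small risk has few active variables, wherever its input is centred.

**Lemma 2.** *For any $\lambda\in\Lambda$ and $y\in\mathbb R^n$, put $k=E|S(y+\tau Z)|$ and $Q=E\|f_\lambda(y+\tau Z)-\mu\|^2$. Then*
$$\tau^2(k+1)\le8L(Q+\tau^2).$$

*Proof.* Write $f=f_\lambda(y+\tau Z)$. By (4.2) and the identity of Stein (1981), $\tau k=E\{Z^{\rm T}(f-\mu)\}$. Since $f-\mu$ lies in the range of $P_S^+$, the Cauchy–Schwarz inequality and Lemma 1 give
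$$\tau^2k^2\le Q\,E\|P_S^+Z\|^2\le(4Lk+8)\,Q.$$
If $k\ge2$, the right-hand side is at most $8LkQ$, and so $\tau^2k\le8LQ$. If $k<2$, then $k+1<8L$. The lemma follows in both cases. ∎

*Proof of* (2.5). Let $\mu\ne0$, $w=\mu/\|\mu\|$, $f=f_\lambda(\mu+\tau Z)$ and $R=R_m(\lambda)$. By (4.2), $w^{\rm T}P_Sw\ge1-\|f-\mu\|^2/\|\mu\|^2$. Stein's identity gives
$$R^{1/2}\ge E\{(w^{\rm T}Z)\,w^{\rm T}(f-\mu)\}=\tau E(w^{\rm T}P_Sw)\ge\tau(1-R/\|\mu\|^2).$$
Thus either $R>\|\mu\|^2/2$ or $R\ge\tau^2/4$. ∎

*Proof of* (2.6). For $t\ge1$ put $a_t=f_{t\lambda}(\mu+t\tau Z)-\mu$. By (4.1), $\tau Z-a_t/t\in\partial h(\mu+a_t)$. Monotonicity of $\partial h$ gives $(a_1-a_t/t)^{\rm T}(a_t-a_1)\ge0$. By the Cauchy–Schwarz inequality,
$$(\|a_t\|-\|a_1\|)(\|a_t\|-t\|a_1\|)\le0 .$$
Hence $\|a_1\|\le\|a_t\|\le t\|a_1\|$. Take $t=(m/m')^{1/2}$. ∎

### 4.2. Proof of Theorem 1

*Step 1: From the true mean to the data.* Fix $\epsilon$ and $\lambda$, and let $E_*$ denote expectation over $Z$. For $t\ge0$ define
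$$F_t=f_\lambda(\mu+t\epsilon+\tau Z),\qquad S_t=S(\mu+t\epsilon+\tau Z),\qquad H_\lambda(t)^2=E_*\|F_t-\mu\|^2+\tau^2.$$
Then $H_\lambda(0)^2=R_m(\lambda)+\tau^2$. By (3.1) and Lemma 2,
$$E_*\|P_{S_t}^+\epsilon\|^2\le\frac{\Delta^2\tau^2}{8L}\,(E_*|S_t|+1)\le\Delta^2H_\lambda(t)^2. \tag{4.3}$$

Almost surely $\mu+\tau Z$ lies on none of the hyperplanes excluded in (4.2). The line through it in direction $\epsilon$ then meets each of them at most once, and so $F_t-F_s=\int_s^tP_{S_u}\epsilon\,du$. By Minkowski's inequality and (4.3), for $s<t$,
$$|H_\lambda(t)-H_\lambda(s)|\le\int_s^t(E_*\|P_{S_u}\epsilon\|^2)^{1/2}\,du\le\Delta\int_s^tH_\lambda(u)\,du .$$
The function $H_\lambda$ is positive and Lipschitz, so $|(\log H_\lambda)'|\le\Delta$ almost everywhere. Hence
$$e^{-\Delta t}\le H_\lambda(t)/H_\lambda(0)\le e^{\Delta t}. \tag{4.4}$$

*Step 2: Completion.* Expanding the square in (2.7) gives
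$$\widehat R(\lambda)-\|\epsilon\|^2+\tau^2=H_\lambda(1)^2-2E_*\{\epsilon^{\rm T}(F_1-\mu)\}.$$
The vector $F_1-\mu$ lies in the range of $P_{S_1}^+$. By (4.3), therefore,
$$\big|\widehat R(\lambda)-\|\epsilon\|^2+\tau^2-H_\lambda(1)^2\big|\le2\Delta H_\lambda(1)^2. \tag{4.5}$$
For $\Delta\le1/10$ we have $(1+2\Delta)e^{2\Delta}\le1+5\Delta$ and $(1-2\Delta)e^{-2\Delta}\ge1-4\Delta$. Combining (4.4) and (4.5),
$$1-4\Delta\le\frac{\widehat R(\lambda)-\|\epsilon\|^2+\tau^2}{R_m(\lambda)+\tau^2}\le1+5\Delta . \tag{4.6}$$
This holds for every $\lambda$, since $\Delta$ does not depend on $\lambda$, and it proves (3.2).

Now apply the lower bound in (4.6) at $\tilde\lambda$, and the upper bound at a minimizer of $R_m$. Since $(1+5\Delta)/(1-4\Delta)\le1+15\Delta$, the rest of (a) follows.

For (b), note that $\|P_S^+\epsilon\|^2\le\sigma^2(|S|+1)\max\{4L,M(\epsilon/\sigma)\}$ for all $S$. If $x\ge1$, the event $\Delta>x\delta$ therefore implies $M(\epsilon/\sigma)>8Lx^2$. Apply Lemma 1 and Markov's inequality.

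*Step 3: The coefficient loss of Section 3.4.* On the range of $X$ we have $\|v\|\le\|Wv\|\le\kappa^{1/2}\|v\|$. Using $\|W\cdot\|$ can only increase $H_\lambda$, so (4.3) persists, and (4.4) holds with $\kappa^{1/2}\Delta$ in place of $\Delta$.

The inner product in Step 2 becomes $\kappa\,\epsilon'^{\rm T}(F_1-\mu)$, where $\epsilon'=W^{\rm T}W\epsilon/\kappa$ satisfies (2.1) whenever $\epsilon$ does. Let $\Delta'$ be given by (3.1) with $\epsilon'$ in place of $\epsilon$. The argument then goes through with $\kappa\max(\Delta,\Delta')$ in place of $\Delta$. ∎

### 4.3. Proof of Theorem 2

*Step 1: Part* (a) *when $\Delta\le1/10$.* Use the notation of Section 4.2, with $\lambda=\tilde\lambda$. Since $F_1$ lies in the range of $P_{S^*}$,
$$\|\hat\mu-\mu\|^2=\|(I-P_{S^*})\mu\|^2+\|P_{S^*}\epsilon\|^2\le\|F_1-\mu\|^2+\|P_{S^*}\epsilon\|^2. \tag{4.7}$$
By (4.5), (4.6) and the definition of $\tilde\lambda$, we have $(1-2\Delta)H_{\tilde\lambda}(1)^2\le(1+5\Delta)(r_m+\tau^2)$. Together with (4.3) this gives
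$$E_*\|\hat\mu-\mu\|^2+\tau^2\le(1+\Delta^2)H_{\tilde\lambda}(1)^2\le(1+9\Delta)(r_m+\tau^2).$$

*Step 2: Part* (a) *in general.* Let $P$ be the projection onto the range of $X$, and put $Y^\circ=\mu+P\epsilon$. Since $Y-Y^\circ$ is orthogonal to that range, $\tilde\lambda$ also minimizes
$$D(\lambda)=E_*\|f_\lambda(Y^\circ+\tau Z)-Y^\circ\|^2 .$$
As $\Pi_K$ is 1-Lipschitz, $|D(\lambda)^{1/2}-R_m(\lambda)^{1/2}|\le\|P\epsilon\|$ for every $\lambda$. Hence both $R_m(\tilde\lambda)^{1/2}$ and $(E_*\|F_1-\mu\|^2)^{1/2}$ are at most $r_m^{1/2}+2\|P\epsilon\|$. By (4.7) and (3.1), both $R_m(\tilde\lambda)$ and $E_*\|\hat\mu-\mu\|^2$ are at most
$$2r_m+9\|P\epsilon\|^2\le2r_m+2p\Delta^2\tau^2 .$$

Use this bound when $\Delta>1/10$, and use Step 1 and Theorem 1(a) otherwise. Since $\delta\le1/10$, both quantities are always at most
$$r_m+15\Delta(r_m+\tau^2)+2p\tau^2\Delta^2I(\Delta>\delta).$$
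Integrating the bound in Theorem 1(b) gives $E\{\Delta^2I(\Delta>\delta)\}\le9\delta^2/p^2$, and hence $E\Delta\le2\delta$. Since $18\delta^2/p\le\delta$, part (a) follows.

*Step 3: Part* (b). Put
$$u=f_{t\lambda}(Y),\quad y=\mu+\epsilon/t,\quad F=F_{1/t},\quad v=E_*F,\quad k=E_*|S_{1/t}|.$$
By (4.1), $h(u)\ge h(F)+(y+\tau Z-F)^{\rm T}(u-F)$. Take expectations, and use Jensen's inequality and $E_*(Z^{\rm T}F)=\tau k$. After dropping the nonnegative term $E_*\|F-v\|^2$ we obtain
$$h(u)\ge h(v)+(y-v)^{\rm T}(u-v)-\tau^2k .$$
Also by (4.1), $t\,h(v)\ge t\,h(u)+(Y-u)^{\rm T}(v-u)$.

Multiply the first inequality by $t$ and add the second. The terms in $\epsilon$ cancel. With $a=u-\mu$ and $b=v-\mu$ the result is $(a-tb)^{\rm T}(a-b)\le t\tau^2k$, or equivalently
$$\|a-\tfrac12(1+t)b\|^2\le\tfrac14(1-t)^2\|b\|^2+t\tau^2k .$$
Thus $\|a\|\le\|b\|+(t\tau^2k)^{1/2}$. Now $\|b\|^2+\tau^2\le H_\lambda(1/t)^2$, and by Lemma 2, $\tau^2k\le8LH_\lambda(1/t)^2$. Therefore
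$$\|a\|^2+\tau^2\le\{1+(8tL)^{1/2}\}^2H_\lambda(1/t)^2,$$
and (4.4) gives the stated inequality.

If $t=(m/n)^{1/4}$ then $\delta/t=8tL$, which tends to zero when $mL^4/n\to0$. The last assertion now follows from Theorem 1. ∎

### 4.4. Proof of Theorem 3

The main task is to show that the oracle can predict an arbitrary vector.

**Lemma 3.** *Let $p$ exceed a sufficiently large absolute constant, let $L^3\le n\le p^{1/2}$, and let $X$ have independent standard normal entries. For every fixed $\mu$, every $\tau$, and every $\ell$ with $4\le\ell^2\le L/4$,*
$$E_X(r_m)\le C\Big(\frac{\ell^2}{L}\,\|\mu\|^2+\frac{n\tau^2}{\ell^4}\Big).$$

We use the following form of the theorem of Gordon (1988); see Chandrasekaran et al. (2012, Section 3). Let $\mathcal G$ be a $d\times N$ standard normal matrix, $T$ a closed subset of the unit sphere in $\mathbb R^N$, and $\zeta$ a standard normal $N$-vector. Then, for $x>0$,
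$$P\Big\{\inf_{\beta\in T}\|\mathcal G\beta\|<(d-1)^{1/2}-E\sup_{\beta\in T}\zeta^{\rm T}\beta-x\Big\}\le e^{-x^2/2}. \tag{4.8}$$
Steps 1–4 prove the lemma, and Step 5 deduces the theorem.

*Step 1: The oracle's penalties.* By homogeneity we may take $\tau=1$. We may also assume $\mu\ne0$ and $\ell>0$. Put $w=\mu/\|\mu\|$ and $d=n-1$. Rescaling the columns does not change $r_m$, so we write
$$X_j=d^{-1/2}(\gamma_jw+g_j),\qquad Z=Z_0w+Z'.$$
Here $\gamma_j$ and $Z_0$ are standard normal scalars, $g_j$ and $Z'$ are standard normal vectors in $w^\perp$, and all are independent.

Let $\bar\Phi$ be the standard normal upper tail. Put
$$k=c_0d/\ell^2,\qquad N=\lceil k/\bar\Phi(\ell)\rceil,$$
where the absolute constant $c_0\le1$ is fixed in Step 2. For large $p$ we have $k\ge cL^2\ge1$, $k\le N\bar\Phi(\ell)\le2k$, and $N\le Cp^{5/8}$.

The number of indices with $\gamma_j\ge(L/2)^{1/2}$ is binomial, with mean at least $p^{0.7}$. With probability at least $1-L^{-1}$ it is therefore at least $N$. If it is not, take every $\lambda_j=\infty$; this case contributes at most $\|\mu\|^2/L$ to the expected risk. Otherwise let $J$ consist of the first $N$ such indices, and take
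$$\lambda_j=\ell\quad(j\in J),\qquad\lambda_j=\infty\quad(j\notin J).$$

From now on we condition on the $\gamma_j$. Let $G$ be the matrix with columns $d^{-1/2}g_j$ for $j\in J$. The conditioning does not affect its distribution.

*Step 2: Three likely events.* Define
$$s=d^{-1/2}\|Z'\|,\quad\xi=G^{\rm T}Z',\quad\eta_j=(|\xi_j|-\ell+\ell^{-1})_+,\quad A=\{j\in J:\xi_j\ge\ell\}.$$
Given $Z$, the $\xi_j$ are independent $\mathrm N(0,s^2)$.

Let $\mathcal E_1$ be the event $|s-1|\le\ell^{-2}$. By the usual chi-squared tail bound,
$$P(\mathcal E_1^c)\le2e^{-cd/\ell^4}\le2e^{-cL}.$$
On $\mathcal E_1$, both $\ell/s$ and $(\ell-\ell^{-1})/s$ lie within $3/\ell$ of $\ell$, and both exceed $\ell/2$. For a standard normal variable $\zeta_1$ with density $\phi$, and for $z>0$, we have $E(\zeta_1-z)_+^i\le i!\,\phi(z)/z^{i+1}$. Together with Mills' ratio, this gives an absolute constant $C_1\ge1$, not depending on $c_0$, such that on $\mathcal E_1$,
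$$P(\xi_j\ge\ell\mid Z)\ge\bar\Phi(\ell)/C_1,\qquad E(\eta_j^i\mid Z)\le C_1\bar\Phi(\ell)/\ell^{i}\quad(i=2,4). \tag{4.9}$$

Put $q=4C_1k$, and let $\mathcal E_2$ be the event
$$|A|\ge k/(2C_1)\quad\text{and}\quad\|\eta\|^2\le q/\ell^2 .$$
By (4.9) and Chebyshev's inequality, $P(\mathcal E_2^c\mid Z)\le C/k\le C/L^2$ on $\mathcal E_1$.

Let $\mathcal E_3$ be the event that
$$\|G\beta\|\ge\tfrac12\|\beta\|\quad\text{whenever }\|\beta\|_1\le q^{1/2}\|\beta\|.$$
For unit vectors $\beta$ in this cone,
$$\zeta^{\rm T}\beta\le\ell q^{1/2}+\Big\{\sum_j(|\zeta_j|-\ell)_+^2\Big\}^{1/2}.$$
By (4.9) with $s=1$, the right-hand side has expectation at most $2\ell q^{1/2}=4(C_1c_0d)^{1/2}$. Choose $c_0=1/(1024\,C_1)$, so that this equals $d^{1/2}/8$. Then (4.8), with $x=d^{1/2}/4$, gives $P(\mathcal E_3^c)\le e^{-d/32}$. The event $\mathcal E_3$ is independent of $Z$.

Write $f=f_\lambda(\mu+Z)$. We always have $\|f-\mu\|\le2\|\mu\|+\|Z\|$. Use the Cauchy–Schwarz inequality on $\mathcal E_1^c$, and condition on $Z$ for the other two events. This shows that the complement of $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ contributes at most $C(\|\mu\|^2+n)/L^2$ to $E\|f-\mu\|^2$. That is within the bound of the lemma.

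*Step 3: A deterministic comparison.* Suppose that all three events hold. Write $f=X_J\hat\beta$. Let $b\in\mathbb R^J$ equal $\theta$ on $A$ and zero elsewhere, where
$$\theta=\frac{d^{1/2}\|\mu\|}{\sum_{j\in A}\gamma_j}\le\frac{(2d/L)^{1/2}\|\mu\|}{|A|}. \tag{4.10}$$
Then $X_Jb-\mu=Gb$. The Kuhn–Tucker conditions give
$$(\mu+Z-f)^{\rm T}(X_Jb-f)\le\ell(\|b\|_1-\|\hat\beta\|_1),$$
which rearranges to
$$\begin{aligned}\|f-\mu\|^2+\|f-X_Jb\|^2\le{}&\|Gb\|^2+2Z_0\,w^{\rm T}(f-X_Jb)\\&+2(\xi^{\rm T}\hat\beta-\ell\|\hat\beta\|_1)+2(\ell\|b\|_1-\xi^{\rm T}b).\end{aligned}$$
The last term is at most zero, by the definition of $A$. The second term is at most $Z_0^2+\|f-X_Jb\|^2$. For the third,
$$\xi^{\rm T}\hat\beta-\ell\|\hat\beta\|_1\le\|\eta\|\,\|\hat\beta\|-\ell^{-1}\|\hat\beta\|_1 .$$

If this bound is positive, then $\|\hat\beta\|_1\le q^{1/2}\|\hat\beta\|$ by $\mathcal E_2$. Since $G\hat\beta$ is the component of $f-\mu$ orthogonal to $w$, the event $\mathcal E_3$ then gives $\|\hat\beta\|\le2\|G\hat\beta\|\le2\|f-\mu\|$. Whether or not the bound is positive, the third term is therefore at most
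$$4\|\eta\|\,\|f-\mu\|\le\tfrac12\|f-\mu\|^2+8\|\eta\|^2 .$$
Hence
$$\|f-\mu\|^2\le2\|Gb\|^2+2Z_0^2+16\|\eta\|^2. \tag{4.11}$$

*Step 4: Size of the terms in* (4.11). On $\mathcal E_2$ we have $\|\eta\|^2\le Cd/\ell^4$. Also $EZ_0^2=1\le n/\ell^4$.

The component of $Gb$ along $Z'$ has length $\theta\sum_{j\in A}\xi_j/(sd^{1/2})$. On $\mathcal E_2$,
$$\sum_{j\in A}\xi_j\le\ell|A|+|A|^{1/2}\|\eta\|\le C\ell|A| .$$
By (4.10), the squared length of this component is at most $C\ell^2\|\mu\|^2/L$ on $\mathcal E_1\cap\mathcal E_2$.

The parts of the $g_j$ orthogonal to $Z'$ are independent standard normal vectors given $(Z,\xi)$. The variables $(Z,\xi)$ determine $b$, $\mathcal E_1$ and $\mathcal E_2$. On $\mathcal E_1\cap\mathcal E_2$, the remaining component of $Gb$ therefore has conditional mean square at most
$$\theta^2|A|\le\frac{2d\|\mu\|^2}{L|A|}\le\frac{C\ell^2\|\mu\|^2}{L}.$$
Take expectations in (4.11) over $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, and drop the restriction to $\mathcal E_3$ on the right-hand side. This proves Lemma 3.

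*Step 5: Completion.* Give $\mu$ the prior $\mathrm N(0,\sigma^2I_n)$, independently of $X$. Note that $\tau^2=\sigma^2L^2/\omega$ and $1\le\omega\le L^2$. Take $\ell^2=L\omega^{-1/3}/4$, which lies in $[4,L/4]$ for large $p$. Lemma 3 gives
$$E_XE_\mu(r_m+\tau^2)\le Cn\sigma^2\omega^{-1/3}. \tag{4.12}$$
For bounded $p$, (4.12) holds trivially, since $r_m\le\|\mu\|^2$, $\tau^2\le n\sigma^2$ and $\omega$ is bounded.

Now let $Y'=\mu+\tau Z$. The risk of a selector $\check\lambda$ equals that of the estimator $f_{\check\lambda(Y)}(Y')$. Every procedure may thus be regarded as an estimator based on $(Y,Y')$. Its average risk under the prior is at least the total posterior variance,
$$n(2\sigma^{-2}+\tau^{-2})^{-1}\ge n\sigma^2/3 .$$
It follows that
$$\rho(X,m)\ge\frac{n\sigma^2}{3E_\mu(r_m+\tau^2)}.$$
Markov's inequality, applied to (4.12), completes the proof. ∎

### 4.5. Proof of the Corollary

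If $\omega\le1/6400$ then $\delta\le1/10$, and the upper bound follows from Theorem 2(a). Otherwise run the bootstrap with $m'=n/(80L)^2$, and use either the estimator (2.8) or the selector $(m'/m)^{1/2}\tilde\lambda$. By Theorem 2(a) and (2.6), each has risk at most
$$C(r_{m'}+\sigma^2n/m')\le C(m/m')(r_m+\tau^2)\le C\omega(r_m+\tau^2).$$
This gives both upper bounds.

For the lower bound, first let $p$ be so large that $n_0=\lceil L^3\rceil\le p^{1/2}$. Apply Theorem 3 with $n_0$ rows, with $m_0=mn_0/n$ and with $\alpha=1/2$. These choices leave $\tau$ and $\omega$ unchanged.

Append $n-n_0$ zero rows to a design for which the conclusion holds, and consider means that vanish in the new coordinates. The function $R_m$ is unaffected, and the new observations supply only randomization. Hence $\rho^*\ge c\,\omega^{1/3}$.

For bounded $p$, the trivial case of Step 5 in Section 4.4 applies to any design and gives the same conclusion. ∎
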